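\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Large and sharp deviations for all parameters]{Large and sharp deviations for the squared radial Ornstein-Uhlenbeck process over the whole parameter range}
\author{Claude}
\date{Autonomous unpublished manuscript}

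\begin{abstract}
We prove a large deviation principle, with an explicit rate function, for the joint maximum likelihood estimator of the dimensional parameter $a$ and the drift parameter $b$ of the squared radial Ornstein-Uhlenbeck process, for every $a>0$ and every real $b$. It was known for $a>2$ and $b<0$. We also find the exact asymptotics of the density of the estimator, which are new in that case too. For $b=0$, we show that the estimator of $a$ satisfies a large deviation principle with speed $\log T$.
\end{abstract}
\maketitle

\section{Introduction}
Let $a>0$, $b\in\dR$, and let $(B_t)$ be a Brownian motion. We study the squared radial Ornstein-Uhlenbeck, or Cox-Ingersoll-Ross, process
\[
\mathrm{d}X_t=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad X_0=x>0 .
\]
It is ergodic for $b<0$, critical for $b=0$ and explosive for $b>0$. Its hitting time $\tau$ of zero is finite with positive probability exactly when $a<2$.

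On $\{\tau>T\}$, the maximum likelihood estimator (MLE) $\wh\theta_T=(\wh a_T,\wh b_T)$ of $(a,b)$ is
\[
\wh a_T=\frac{\int_0^TX_t\dd t\int_0^T\frac{\mathrm{d}X_t}{X_t}-T(X_T-x)}{\int_0^TX_t\dd t\int_0^T\frac{\mathrm{d}t}{X_t}-T^2},\qquad
\wh b_T=\frac{(X_T-x)\int_0^T\frac{\mathrm{d}t}{X_t}-T\int_0^T\frac{\mathrm{d}X_t}{X_t}}{\int_0^TX_t\dd t\int_0^T\frac{\mathrm{d}t}{X_t}-T^2}.
\]
Its limit laws were studied by Overbeck \cite{Ov} and by Ben Alaya and Kebaier \cite{BK}, and its moderate deviations by Gao and Jiang \cite{GJ}. When only one parameter is unknown, large deviation principles (LDP) and sharp estimates are due to Zani \cite{Za} and, for the drift in the explosive case, to du Roy de Chaumaray \cite{dR2}. For the couple, du Roy de Chaumaray \cite{dR1} obtained an LDP when $a>2$ and $b<0$. To our knowledge, this has remained the best result on large deviations of the joint estimator.

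We remove both restrictions, and we compute the factor in front of the exponential. As in \cite{dR1} and in the work of Bercu and Richou \cite{BR1,BR2} on the Ornstein-Uhlenbeck process, we go through the sufficient statistics. Outside the range of \cite{dR1}, however, these are not exponentially tight, and the trajectories along which they escape to infinity add new pieces to the rate function. We therefore condition on $X_T$, and we replace the G\"artner-Ellis theorem by a local limit theorem and a uniform exponential inequality. No result of \cite{dR1} is used.

Section 2 contains the statements. Section 3 describes the law of the sufficient statistics, and Section 4 studies their rate function. The three theorems are proved in Sections 5, 6 and 7. Two technical proofs are left to Appendices A and B.

\section{Main results}
Let $\cQ_T=(\xi_T,\eta_T,S_T,\Sigma_T)$, where
\[
\xi_T=\frac{X_T-x}{T},\quad \eta_T=-\frac1T\log\frac{X_T}{x},\quad S_T=\frac1T\int_0^TX_t\dd t,\quad \Sigma_T=\frac1T\int_0^T\frac{\mathrm{d}t}{X_t}.
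\]
By It\^o's formula and time change, there are Brownian motions $W$ and $W'$ such that
\begin{equation}\label{ito}
X_t-x=at+btS_t+2W(tS_t),\qquad \log\frac{X_t}x=(a-2)t\Sigma_t+bt+2W'(t\Sigma_t),
\end{equation}
the second identity being valid for $t<\tau$. On $\{\tau>T\}$ we have $S_T\Sigma_T>1$ and $\wh\theta_T=\Theta(\cQ_T)$, where
\begin{equation}\label{Theta}
\Theta(\xi,\eta,y,z)=\Bigl(\frac{y(2z-\eta)-\xi}{yz-1},\ \frac{(\xi-2)z+\eta}{yz-1}\Bigr)
\end{equation}
is the solution $(\alpha,\beta)$ of the likelihood equations
\begin{equation}\label{normal}
\xi=\alpha+\beta y,\qquad \eta=(2-\alpha)z-\beta .
\end{equation}
If $\tau<\infty$, then \eqref{ito} forces $\Sigma_t\to\infty$ and $\eta_t/\Sigma_t\to2-a$ as $t\uparrow\tau$, so that $\wh a_t\to a$. The trajectory then determines $a$, and only $b$ is left to estimate (compare \cite{Ov}). Accordingly,
\[
\wh a_T=\lim_{t\uparrow\tau}\wh a_t=a\quad\text{and}\quad \wh b_T=\frac{\xi_T-a}{S_T}\qquad\text{on }\{\tau\le T\}.
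\]

\subsection{Large deviations for the MLE}
Set
\[
\beta_b=\min\Bigl(\frac b3,-b\Bigr),\qquad \alpha_a=\frac{4-a+2\sqrt{a^2-2a+4}}3,\qquad D_\alpha=(a-\alpha)^2+8(2-\alpha).
\]
Then $\alpha_a\ge2$ and, for $\alpha>2$, the difference $4(\alpha-2)^2-D_\alpha$ has the sign of $\alpha-\alpha_a$. Let
\[
j(\beta)=\begin{cases}-\dfrac{(\beta-b)^2}{4\beta}&\text{if }\beta<\beta_b,\\[1.5ex] \beta+|\beta-b|&\text{if }\beta\ge\beta_b,\end{cases}
\qquad
k(\alpha)=\begin{cases}\dfrac{(\alpha-a)^2}{4(\alpha-2)}&\text{if }\alpha>\alpha_a,\\[1.5ex] 4-\alpha+\sqrt{D_\alpha}&\text{if }\alpha\le\alpha_a.\end{cases}
\]
We define three functions on $\cX=[-\infty,+\infty]\times\dR$. Each equals $+\infty$ outside the listed cases.
\begin{align*}
J(\alpha,\beta)&=\begin{cases}\dfrac{\bigl((a-2)\beta+(2-\alpha)b\bigr)^2}{8\beta(2-\alpha)}+j(\beta)&\text{if }\alpha\in\dR,\ \beta(2-\alpha)>0,\\[1.5ex] |b|+\frac12\bigl((a-2)b\bigr)^+&\text{if }(\alpha,\beta)=(2,0),\end{cases}\\
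K(\alpha,\beta)&=\begin{cases}-\dfrac{(a\beta-\alpha b)^2}{8\alpha\beta}-\dfrac\beta\alpha\,k(\alpha)&\text{if }\alpha\in\dR,\ \alpha\beta<0,\\[1.5ex] \frac14\bigl(ab+|b|(4+\sqrt{a^2+16})\bigr)&\text{if }(\alpha,\beta)=(0,0),\end{cases}\\
N(\alpha,\beta)&=\begin{cases}0&\text{if }\beta=b\ge0,\\ \frac a2\,j(\beta)&\text{if }\alpha=a\le2\text{ and the previous case does not apply},\\ j(\beta)&\text{if }b=0,\ \alpha=\pm\infty,\ \pm\beta<0.\end{cases}
\end{align*}

\begin{thm}\label{main}
For all $a>0$, $b\in\dR$ and $x>0$, the MLE $(\wh\theta_T)$ satisfies an LDP in $\cX$ with speed $T$ and good rate function
\[
I=\min(J,K,N).
\]
If $b<0$, the same LDP holds in $\dR^2$. If $b>0$, no LDP with speed $T$ holds in $\dR^2$.
\end{thm}

The proofs of this theorem and of its two corollaries are in Section 5.

\begin{rem}
For $a>2$ and $b<0$, the function $N$ is infinite and we recover the main theorem of \cite{dR1}. In all cases, the lower bound for open sets and the upper bound for compact sets hold in $\dR^2$. The last assertion explains why the points $\alpha=\pm\infty$ are added.
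\end{rem}

In \cite{dR1}, each marginal rate function is a minimum of two functions, and for the drift one of the two is left implicit. Both marginals have a closed form.

\begin{cor}\label{corb}
For all $a>0$ and $b\in\dR$, $(\wh b_T)$ satisfies an LDP with speed $T$. Its good rate function vanishes at $b$ and equals, for $\beta\ne b$,
\[
\tfrac12\min(a,2)\,j(\beta)+\tfrac12(a-2)^+b^+ .
\]
\end{cor}

\begin{cor}\label{cora}
For all $a>0$ and $b<0$, $(\wh a_T)$ satisfies an LDP with speed $T$. Its good rate function vanishes at $a$ and equals $\frac{|b|}4\bigl(\sqrt{a^2+8k(\alpha)}-a\bigr)$ for $\alpha\neq a$.
\end{cor}

\begin{rem}
When $a$ is known, the rate for the drift is $\frac a2j(\beta)$ for $\beta\ne b$, see \cite{Za,dR2}. Having to estimate $a$ thus leaves this rate function unchanged if and only if $a\le2$.
\end{rem}

\subsection{Sharp large deviations}
For $\alpha\ne2$ and $\beta\ne0$, put
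\[
P(g)=\frac{a+2+g}4+\frac{(a-2)^2-g^2}{8(2-\alpha)},\qquad Q(d)=\frac{d-b}4+\frac{b^2-d^2}{8\beta}.
\]
Let $\gamma(p,q)=q^px^{p-1}e^{-qx}/\Gamma(p)$ be the Gamma density at the starting point, and write $\gamma_{d,g}=\gamma(1+g/2,d/2)$.

\begin{thm}\label{sharp}
Let $a>0$ and $b\in\dR$. For large $T$, the measure $\dP(\wh\theta_T\in\cdot\,,\tau>T)$ has a density $p_T$ with the following behaviour at any $(\alpha,\beta)\in\dR^2$ such that $\alpha\ne2$ and $\beta\notin\{0,b^+\}$. Here $p_T$, $J$ and $K$ are evaluated at $(\alpha,\beta)$.

\noindent{\rm(i)} If $\alpha>\alpha_a$ and $\beta<\beta_b$, then $J=K$ and, with $d=-\beta$ and $g=\alpha-2$,
\[
p_T\sim\frac1{8\pi}\sqrt{\frac2g}\ \frac{\gamma_{d,g}}{\gamma(P(g),Q(d))}\ T\,e^{-TJ}.
\]
{\rm(ii)} If $J<K$, then, with $d=\beta+|\beta-b|$, $g=(2-\alpha)d/\beta$ and $\xi_*=2+4\beta/|\beta-b|$,
\[
p_T\sim\sqrt{\frac2{\pi\beta(2-\alpha)}}\ \frac{d^2\,\gamma_{d,g}}{(\beta-b)^2}\Bigl(\frac{\xi_*}x\Bigr)^{P(g)-1}T^{P(g)+1/2}\,e^{-TJ}.
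\]
{\rm(iii)} If $K<J$, then, with $g=2-\alpha+\sqrt{D_\alpha}$ and $d=-(2+g)\beta/\alpha$,
\[
p_T\sim\sqrt{\frac2{\pi|\alpha\beta|}}\ \frac{d\,g\,\gamma_{d,g}}{D_\alpha}\ x\,e^{xQ(d)}\ T^{3/2}\,e^{-TK}.
\]
These three equivalents are locally uniform in $(\alpha,\beta)$. Finally, if $J=K<\infty$, $\alpha<\alpha_a$ and $\beta>\beta_b$, then $p_T$ is equivalent to the sum of the expressions in {\rm(ii)} and {\rm(iii)}.
\end{thm}

The three cases correspond to $X_T$ being of order one, of order $T$, and exponentially small. The theorem covers the set $\{\min(J,K)<\infty\}$ except for the excluded lines and the boundary of the quadrant in (i), which we do not treat. Tail probabilities follow by integration, as in the next example. Both results are proved in Section 6.

\begin{cor}\label{tail}
Let $a>2$, $b<0$ and $\alpha=2+(a-2)\beta/b$. With the notation of {\rm(i)}, both $\dP(\wh b_T\le\beta)$ for $\beta<b$ and $\dP(\wh b_T\ge\beta)$ for $b<\beta<b/3$ are equivalent to
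\[
\frac{2|\beta|^{5/2}}{|b|\,|\beta^2-b^2|\sqrt{\pi T}}\ \frac{\gamma_{d,g}}{\gamma(P(g),Q(d))}\ e^{-Tj(\beta)}.
\]
For $\beta>b/3$ and $\beta\ne0$, with the notation of {\rm(ii)},
\[
\dP(\wh b_T\ge\beta)\sim\frac{2d^2\,\gamma_{d,g}}{|b|(\beta-b)^2}\ e^{-T(2\beta-b)}.
\]
\end{cor}

\subsection{The critical case}
For $b\ge0$, the rate function $I$ vanishes on the line $\beta=b$, so the speed $T$ says nothing about $\wh a_T$ alone. For $b>0$, this estimator is not consistent \cite{Ov}. For $b=0$, the right speed is $\log T$.

\begin{thm}\label{crit}
Let $a>0$ and $b=0$. Then $(\wh a_T)$ satisfies an LDP in $\dR$ with speed $\log T$. Its good rate function vanishes at $a$ and equals $k(\alpha)/2$ for $\alpha\ne a$.
\end{thm}

The proof is in Section 7. Up to parametrisation, $k/2$ is the rate function found by Zani for the index of a Bessel process, that is, when $b=0$ is known (see \cite{DZa}). What is new here is that $b$ is estimated as well.

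\section{Preliminary results on the process}
The letters $c$ and $C$ denote positive constants that may change from line to line, and $T\ge\max(1,x)$. For $(\xi,\eta,y,z)\in\dR^4$, set
\begin{align*}
\Psi&=\tfrac18\bigl(2ab-2b\xi+2(a-2)\eta+b^2y+(a-2)^2z\bigr),\\
\Phi_{d,g}&=\tfrac18\bigl(2d(2+\xi)+2g\eta+2dg-d^2y-g^2z\bigr).
\end{align*}
Let $\dP_{a,b}$ be the law of $(X_t)_{t\le T}$. Girsanov's theorem gives
\begin{align}
\mathbf 1_{\tau>T}\dd\dP_{a,b}&=e^{-T\Psi(\cQ_T)}\dd\dP_{2,0},\label{gir}\\
\mathrm{d}\dP_{a,-d}&=\exp\Bigl(\frac T8\bigl(2(b+d)(a-\xi_T)+(b^2-d^2)S_T\bigr)\Bigr)\dd\dP_{a,b}.\label{gir2}
\end{align}
Moreover, $X_t=e^{bt}Z(\int_0^te^{-bs}\dd s)$, where $Z$ is a squared Bessel process of dimension $a$. For these classical facts and for the law of $Z$, see \cite{PY} and \cite[Chapter XI]{RY}. Applying \eqref{gir} with parameters $(2+g,-d)$ and inserting the transition density, we get for $d,g\ge0$
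\begin{equation}\label{lap}
\dE_{2,0}\bigl[e^{-T(d^2S_T+g^2\Sigma_T)/8};X_T\in\mathrm{d}u\bigr]=q_T(u;d,g)\dd u,
\end{equation}
where
\[
q_T(u;d,g)=\rho\,e^{-\frac d4(x+u)\coth(dT/2)}\,\mathsf I_{g/2}(2\rho\sqrt{xu}),\qquad \rho=\frac d{4\sinh(dT/2)} .
\]
Here $\mathsf I_f$ is the modified Bessel function, and $d=0$ is understood by continuity. We read \eqref{lap} as a formula for the conditional law given $X_T=u$, valid for all $d,g$ at once. Since $\mathsf I_f(v)\le(v/2)^fe^v/\Gamma(1+f)$ for $f\geq0$ and $2\sqrt{xu}/\sinh s\le(\coth s-1)u+(\coth s+1)x$,
\begin{equation}\label{qbound}
q_T(u;d,g)\le\Bigl(\frac{1+dT}{2T}\Bigr)^{1+g/2}\frac{(xu)^{g/4}}{\Gamma(1+g/2)}\exp\Bigl(-\frac d4\bigl((2+g)T+u-x\bigr)\Bigr).
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{elem}
v^p\le\Gamma(1+p)\,e^v\qquad(v,p\ge0).
\end{equation}
When $u$ is a value of $X_T$, we write $\xi=(u-x)/T$ and $\eta=-T^{-1}\log(u/x)$. As $\log v\le\sqrt v$,
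\begin{equation}\label{neg}
T(2+\xi)\ge T+u,\qquad \xi^-+\eta^-\le C(2+\xi)/\sqrt T,\qquad \xi^+\eta^+=0 .
\end{equation}

Define on $\dR^4$
\[
\cI=\eta+\Psi+\sup_{d,g>0}\Phi_{d,g},\qquad V=yz-1.
\]
If $y>0$ and $V>0$, then $\Phi_{d,g}$ is a concave quadratic function of $(d,g)$, maximal at
\begin{equation}\label{saddle}
d_*=\frac{z(2+\xi)+\eta}V,\qquad g_*=\frac{2+\xi+y\eta}V .
\end{equation}
Hence $\cI$ is smooth on the open set $\cO$ where $y$, $V$, $d_*$ and $g_*$ are positive. This set contains
\[
\cD=\{\xi\ge0,\ \eta\ge0,\ \xi\eta=0,\ y>0,\ V>0\}.
\]
If $\xi,\eta\ge0$ and either $y\le0$ or $V\le0$, then $\cI=+\infty$. To see this, let $d\to\infty$, with $g$ fixed in the first case and $g=dy$ in the second.

\begin{prop}\label{llt}
For large $T$, the law of $(X_T,S_T,\Sigma_T)$ restricted to $\{\tau>T\}$ has a density $\pi_T(u,y,z)$ with the following properties.

\noindent{\rm(i)} For any $d,g>0$, there is $C$ such that, for large $T$ and all $(u,y,z)$,
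\[
\pi_T\le\exp\bigl(-T(\Psi+\Phi_{d,g})+C\sqrt T(2+\xi)\bigr).
\]
{\rm(ii)} Uniformly for $(\xi,\eta,y,z)$ in a compact subset of $\cO$,
\[
\pi_T\sim\frac{T\,d_*\,g_*}{8\pi\sqrt V}\,\gamma_{d_*,g_*}\,e^{-T(\cI-\eta)} .
\]
\end{prop}
\begin{proof}
This is the object of Appendix A.
\end{proof}

\section{Rate function for the quadruplet}
The trajectories for which $\Sigma_T$ is very large or infinite will be governed by
\[
\cI^0(\xi,y)=\sup_{d>0}\Psi^0_d(\xi,y),\qquad \Psi^0_d(\xi,y)=\tfrac18\bigl(2ab-2b\xi+b^2y+2d(a+\xi)-d^2y\bigr).
\]

\begin{lem}\label{contr}
Let $(\alpha,\beta)\in\dR^2$. The infimum of $\cI$ over $\cD\cap\Theta^{-1}(\alpha,\beta)$ is $J(\alpha,\beta)$ under the constraint $\eta=0$, and $K(\alpha,\beta)$ under the constraint $\xi=0$. The infimum of $\cI^0$ over $\{\xi\ge0,\ y>0,\ \xi=a+\beta y\}$ is $\frac a2j(\beta)$.
\end{lem}
\begin{proof}
Put $w=y-1/z$. By \eqref{normal}, $2+\beta w=\xi+\eta/z$. Maximising in $g$ and then in $d$ gives $8\Phi_{d_*,g_*}=\eta^2/z+(4+\beta w)^2/w$. Therefore, on $\cO$,
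\begin{equation}\label{id1}
\cI=\eta+\frac{\bigl((a-2)z+b+\eta\bigr)^2}{8z}+h_\beta(w),\qquad h_\beta(w)=\frac{(\beta-b)^2}8w+\beta+\frac2w .
\end{equation}
For $\eta=0$, the constraints are $z,w>0$, $\beta=(2-\alpha)z$ and $\xi=2+\beta w\ge0$. The critical point $w=4/|\beta-b|$ of the strictly convex function $h_\beta$, read as $w\to\infty$ if $\beta=b$, is admissible if and only if $\beta\ge\beta_b$. Otherwise the minimum is at $w=-2/\beta$. In both cases the infimum of $h_\beta$ is $j(\beta)$. The variable $z$ equals $\beta/(2-\alpha)$, except at $(2,0)$ where it is free. This yields $J$.

For $\xi=0$, the constraints are $y,V>0$, $\alpha=-\beta y$ and $y\eta=2+(2-\alpha)V\ge0$. Substitution gives
\begin{equation}\label{id2}
\cI=\frac{(a+by)^2}{8y}+\frac1y\Bigl(4-\alpha+\frac{D_\alpha V}8+\frac2V\Bigr).
\end{equation}
The critical point $V=4/\sqrt{D_\alpha}$, read as $V\to\infty$ if $a=\alpha=2$, exists and is admissible if and only if $\alpha\le\alpha_a$. Otherwise the minimum is at $V=2/(\alpha-2)$. In both cases the infimum of the bracket is $k(\alpha)$. The variable $y$ equals $-\alpha/\beta$, except at $(0,0)$ where it is free. As $a^2+8k(0)=k(0)^2$, this yields $K$.

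Finally, if $\xi=a+\beta y\geq 0$ and $w=2y/a$, then $\cI^0(\xi,y)=\frac a2h_\beta(w)$ and $2+\beta w=2\xi/a$.
\end{proof}

The next lemma provides the multipliers needed for $\wh a_T$ alone.

\begin{lem}\label{dual}
Let $(a,\alpha)\ne(2,2)$. Put $g=2-\alpha+\sqrt{D_\alpha}$ and $\lambda=(a+2+g)/4$ if $\alpha\le\alpha_a$. Put $g=\alpha-2$ and $\lambda=((a-2)^2-g^2)/(8g)$ otherwise. Then $g\ge\alpha-2$, $g>2-\alpha$, the sign of $\lambda$ is that of $2+|a-2|-\alpha$, and
\begin{equation}\label{mult}
8\lambda(\alpha-2)=(a-2)^2-g^2,\qquad 4\lambda\le a+2+g,\qquad 4\lambda+g+2-a=2k(\alpha).
\end{equation}
Moreover, $\Pi(\xi)=(2+g+\xi)^2-8\lambda(\xi-\alpha)$ is positive for $\xi\ge0$, and there
\[
\sqrt{\Pi(\xi)}+\xi\ge\sqrt{\Pi(0)}=\sqrt{a^2+8k(\alpha)} .
\]
\end{lem}
\begin{proof}
The first assertions follow by substitution, using the sign of $4(\alpha-2)^2-D_\alpha$, and \eqref{mult} gives $\Pi(0)$. If $\lambda\le0$, then $\alpha>\alpha_a$, so $\Pi(0)>0$, and $\Pi$ increases on $[0,\infty)$. If $\lambda>0$, write
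\[
\Pi(\xi)=(\xi+2+g-4\lambda)^2+8\lambda(2+g+\alpha-2\lambda).
\]
It suffices to show that the last term is positive, for then $\sqrt\Pi$ is positive and $1$-Lipschitz. By \eqref{mult}, this holds if $g>a-2-2\alpha$, which is clear when $2\alpha\geq a$. When $2\alpha<a$, we have $D_\alpha=(a-\alpha-4)^2+8(a-2\alpha)$, whence $g\ge2-\alpha+\sqrt{D_\alpha}>a-2-2\alpha$.
\end{proof}

\section{Proof of Theorem \ref{main}}
We shall use the following consequence of \eqref{Theta}. On $\{\tau>T\}$,
\begin{equation}\label{err}
\wh b_T-b=\frac{(\xi_T-a-bS_T)+\bigl(\eta_T+b+(a-2)\Sigma_T\bigr)/\Sigma_T}{S_T-1/\Sigma_T}.
\end{equation}

\subsection{The lower bound}
Let $U\subset\cX$ be open, $(\alpha,\beta)\in U$ and $\ell=\liminf T^{-1}\log\dP(\wh\theta_T\in U)$.

Take $(\xi_0,\eta_0,y_0,z_0)\in\cD\cap\Theta^{-1}(\alpha,\beta)$. Integrate Proposition \ref{llt}(ii) over a small ball around $(y_0,z_0)$ and over $u\in T\xi_0+xe^{-T\eta_0}[1,2]$. On this interval, $(\xi,\eta)\to(\xi_0,\eta_0)$ uniformly. Shrinking the ball, we obtain $\ell\ge-\cI(\xi_0,\eta_0,y_0,z_0)$. By Lemma \ref{contr}, $\ell\ge-\min(J,K)$ at every point of $U$. It remains to prove that $\ell\ge-N(\alpha,\beta)$.

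\smallskip\noindent$\bullet$ \textbf{For $\alpha=a=2$, and for $b=0$ with $\beta=0$ or $|\alpha|=\infty$.} Each finite value of $N$ is a limit of values of $J$ at points tending to $(\alpha,\beta)$, and the bound follows. Indeed, when $\beta(2-\alpha)>0$, the difference $J-j(\beta)$ equals $b^2(2-\alpha)/(8\beta)$ if $a=2$, and $(a-2)^2\beta/(8(2-\alpha))$ if $b=0$.

\smallskip\noindent$\bullet$ \textbf{For $\alpha=a<2$.} Let
\[
\mu_T(u,d)\dd u=\dE\bigl[e^{T(b^2-d^2)S_T/8};\ \tau\le T,\ X_T\in\mathrm{d}u\bigr].
\]
Without the restriction on $\tau$, this quantity is given by \eqref{gir2} and the transition density. Its part on $\{\tau>T\}$ is given by \eqref{gir} and \eqref{lap}. Thus
\[
\mu_T(u,d)=(u/x)^{(a-2)/4}e^{b(u-x-aT)/4}\bigl(q_T(u;d,a-2)-q_T(u;d,2-a)\bigr).
\]
Fix $\xi_0\ge0$ and $y_0>0$ with $\xi_0=a+\beta y_0$. For $d>0$ and $g>-2$, uniformly in $u\in T\xi_0+[x,2x]$, we have $T^{-1}\log q_T(u;d,g)\to-d(2+g+\xi_0)/4$. The first term therefore dominates, and
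\[
T^{-1}\log\mu_T(u,d)\to\tfrac b4(\xi_0-a)-\tfrac d4(a+\xi_0).
\]
Take $d=(a+\xi_0)/y_0$ and tilt the conditional law given $\{\tau\le T,X_T=u\}$ by $e^{T(b^2-d^2)S_T/8}$. The limit above is differentiable in $d^2$, so Chernoff's inequality shows that $S_T\to y_0$ in probability under the tilted law, uniformly in $u$. Removing the tilt and integrating in $u$ gives $\ell\ge-\Psi_d^0(\xi_0,y_0)=-\cI^0(\xi_0,y_0)$. By Lemma \ref{contr}, $\ell\ge-\frac a2j(\beta)$.

\smallskip\noindent$\bullet$ \textbf{For $\beta=b>0$.} On the event that $Z$ stays positive on $[0,1/b]$, we have $\tau=\infty$, $e^{-bT}X_T\to Z(1/b)$ and $T\Sigma_T\to\int_0^{1/b}\mathrm{d}s/Z(s)$. Since $S_T$ grows exponentially, \eqref{ito} and \eqref{err} give $T(\wh b_T-b)\to0$. Then, by \eqref{normal},
\[
\wh a_T\longrightarrow2+\log\bigl(Z(1/b)/x\bigr)\Big/\int_0^{1/b}\frac{\mathrm{d}s}{Z(s)} .
\]
This continuous functional takes every real value on the positive paths starting at $x$. By Girsanov's theorem applied to $\sqrt Z$, every uniform neighbourhood of such a path has positive probability. Hence
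\begin{equation}\label{pos}
\liminf_{T\to\infty}\dP(\wh\theta_T\in U,\ \tau>T)>0,
\end{equation}
and $\ell=0$.

\subsection{The upper bound}
Fix $M>0$. Let $\phi(s)=s^{1/4}+s^{3/4}$, $\varepsilon_T=2T^{-1/5}$ and
\[
\wt\eta=\eta^++\tfrac12\eta^- .
\]
In this subsection we write $(\xi,\eta,y,z)$ for $\cQ_T$. Given $R>0$, let $G_T$ be the event that, for all $d\in[0,\log T]$,
\begin{align}
|\xi-a-by|&\le R\phi(y),\label{G1}\\
\Psi^0_d(\xi,y)&\le M+\varepsilon_T(2+\xi),\label{G2}
\end{align}
and that, if $\tau>T$, for all $t\le T$ and all $g\ge0$,
\begin{align}
|\log(X_t/x)-(a-2)t\Sigma_t-bt|&\le RT\phi(z),\label{G3}\\
\eta^++\Psi(\xi,\eta^+,y,z)+\Phi_{d,g}(\xi,\wt\eta,y,z)&\le M+\varepsilon_T(2+\xi+\eta^+).\label{G4}
\end{align}
Having $\wt\eta$ rather than $\eta$ in \eqref{G4} matters when $b=0$, because $\eta/z$ need not be small when $\eta$ is.

\begin{lem}\label{good}
For $R$ large enough, $\limsup T^{-1}\log\dP(G_T^c)\le-M$.
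\end{lem}
\begin{proof}
This is the object of Appendix B.
\end{proof}

\begin{lem}\label{det}
Take a sequence of times $T\to\infty$ and, for each of them, a trajectory in $G_T$. If $\wh\theta_T$ converges to $(\alpha,\beta)\in[-\infty,\infty]^2$, then $\beta$ is finite and $I(\alpha,\beta)\le M$.
\end{lem}
\begin{proof}
Passing to a subsequence, we assume that $\xi,\eta,y,z$ have limits $\xi_0,\eta_0,y_0,z_0$ in $[-\infty,\infty]$, and that $\tau\le T$ holds either always or never. Note that $\xi_0\ge0$.

\smallskip\noindent$\bullet$ \textbf{For $y_0<\infty$.} By \eqref{G1}, $\xi_0$ is finite. By \eqref{G2}, $\cI^0(\xi_0,y_0)\le M$, so $y_0>0$. If $\tau\le T$, then $\alpha=a<2$ and $\beta=(\xi_0-a)/y_0$, and Lemma \ref{contr} gives $N(\alpha,\beta)\le M$.

Suppose that $\tau>T$. By \eqref{neg}, $\eta_0\ge0$. By \eqref{G4} with $d=g=0$, both $\eta$ and $(a-2)^2z$ are bounded. If $z_0=\infty$, then $a=2$, and \eqref{Theta} gives $\alpha=2$ and $\beta=(\xi_0-2)/y_0$. Again $N(\alpha,\beta)\le M$. If $z_0<\infty$, then \eqref{G4} gives $\cI(\xi_0,\eta_0,y_0,z_0)\le M$. Since $\xi_0\eta_0=0$, the limit point lies in $\cD$, where $\Theta$ is continuous. Lemma \ref{contr} gives $\min(J,K)(\alpha,\beta)\le M$.

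\smallskip\noindent$\bullet$ \textbf{For $y_0=\infty$.} By \eqref{G1}, $\xi/y\to b$, so $b\ge0$. If $\beta=b$, then $N(\alpha,\beta)=0$. We may thus assume that $\beta\ne b$, which forces $\tau>T$. Let $w=y-1/z>0$. Since $\phi(z)/z=\phi(1/z)\le\phi(y)$, we deduce from \eqref{err}, \eqref{G1} and \eqref{G3} that $|\wh b_T-b|\le2R\phi(y)/w$. Hence $w=o(y)$, that is, $z\sim1/y$. In particular $z\to0$, and $\eta_0=-b$ by \eqref{G3}.

Suppose that $b>0$. Then $X_T=e^{bT+o(T)}$ and $z\sim b/\xi=e^{-bT+o(T)}$. By \eqref{G3}, $X_t\to xe^{bt}$ uniformly on $[0,1]$. So $Tz\ge\int_0^1\mathrm{d}t/X_t$ does not tend to zero, a contradiction.

Therefore $b=0$ and $\eta_0=0$. As $\wh a_T=2-(\eta+\wh b_T)/z$, the limit $\alpha$ is infinite, with sign opposite to that of $\beta$. It remains to show that $\beta$ is finite and $j(\beta)\le M$. The sum of the first two terms of \eqref{G4} is now nonnegative. Taking $g=(d+\wt\eta)/z$, we get for each fixed $d>0$
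\begin{equation}\label{key}
2d(2+\xi+\wt\eta/z)-d^2w\le8M+o(1)(2+\xi).
\end{equation}
Recall that $\wh b_Tw=\xi-2+\eta/z$.

If $\beta>0$, take $d<2\beta$. As $\eta\le\wt\eta$, the left side of \eqref{key} is at least
\[
4d+2d^2/\wh b_T+(2d-d^2/\wh b_T)(\xi+\wt\eta/z).
\]
The coefficient of $\xi$ has a positive limit, so it absorbs the error term, and $4d+2d^2/\beta\le8M$. Letting $d\uparrow2\beta$ gives $2\beta\le M$.

If $\beta<0$, take $d<|\beta|$. As $-\eta\le2\wt\eta$, we eventually have $d^2w\le d|\wh b_T|w\le d(2-\xi+2\wt\eta/z)$. The left side of \eqref{key} is then at least $2d+3d\xi$, so $d\le4M$. Letting $d\uparrow|\beta|$ gives $|\beta|/4\le M$. In both cases, $\beta$ is finite and $j(\beta)\le M$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $F\subset\cX$ be closed, with $\inf_FI>M>0$. By Lemma \ref{det}, the events $\{\wh\theta_T\in F\}$ and $G_T$ are disjoint for large $T$. Lemma \ref{good} gives the upper bound.

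Next, suppose that $I(\theta_n)\le M'$ and $\theta_n\to\theta$ in the compact metric space $[-\infty,\infty]^2$. For $M>M'$, the lower bound and Lemma \ref{good} provide $T_n\ge n$ and a trajectory in $G_{T_n}$ whose estimator is within $1/n$ of $\theta_n$. By Lemma \ref{det}, $\theta\in\cX$ and $I(\theta)\le M$. Letting $M\downarrow M'$, we see that the level sets of $I$ are compact.

If $b<0$, then $I=+\infty$ outside $\dR^2$, and the LDP restricts to $\dR^2$ by \cite[Lemma 4.1.5]{DeZ}.

Let $b>0$. By Proposition \ref{llt}, $\dP(\wh b_T=b,\tau>T)=0$ for large $T$. By \eqref{pos}, for each $n\ge3$ there are thus $T_n\ge n$ and $\delta_n>0$ such that
\[
F_n=[n,n+1]\times\{\beta:\delta_n\le|\beta-b|\le b/2\}
\]
satisfies $\dP(\wh\theta_{T_n}\in F_n)\ge e^{-T_n/n}$. The union of the $F_n$ is closed in $\dR^2$ and $I$ is infinite on it, so the upper bound with $I$ fails in $\dR^2$. No other rate function is possible, since a rate function is determined by the probabilities of small balls.
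\end{proof}

\subsection{Proofs of Corollaries \ref{corb} and \ref{cora}}
By the contraction principle, we have to minimise $I$ in one variable.

\begin{proof}[Proof of Corollary \ref{corb}]
On $\cD$ we have $2+\beta w=\xi+\eta/z\ge0$, so \eqref{id1} gives $\cI\ge j(\beta)+\frac12(a-2)^+b^+$. For $a>2$, this bound is approached by taking $\eta=0$ and optimising in $z$ and $w$. Comparison with the values of $N$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cora}]
We have $I(a,b)=0$. Let $\alpha\ne a$, so that $N(\alpha,\cdot)=+\infty$. Take $g,\lambda$ from Lemma \ref{dual} and $d=(2+g+\xi)/y$. At a point of $\cD\cap\Theta^{-1}(\alpha,\beta)$, \eqref{mult} and \eqref{normal} give
\[
\cI\ge\lambda\bigl(\eta+(\alpha-2)z\bigr)+\frac{(2+g+\xi)^2}{8y}+\frac{b^2y}8+\frac{b(a-\xi)}4=\frac{\Pi(\xi)}{8y}+\frac{b^2y}8+\frac{|b|(\xi-a)}4 .
\]
By Lemma \ref{dual}, this is at least $\frac{|b|}4(\sqrt{a^2+8k(\alpha)}-a)$. By \eqref{id2}, the latter is $\inf_\beta K(\alpha,\beta)$.
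\end{proof}

\section{Proof of Theorem \ref{sharp}}
As in the saddlepoint method for estimating equations \cite{Da}, we change variables in the density of the sufficient statistics. The final value $u$ then has to be integrated out.

\subsection{Localisation}
For fixed $u$, the map $(y,z)\mapsto(\alpha,\beta)$ has, outside a null set, the inverse
\begin{equation}\label{fibre}
y=\frac{\xi-\alpha}\beta,\qquad z=\frac{\eta+\beta}{2-\alpha},
\end{equation}
whose Jacobian is $V/(\beta(2-\alpha))$. We may therefore take
\begin{equation}\label{pT}
p_T(\alpha,\beta)=\frac1{|\beta(2-\alpha)|}\int_0^\infty\pi_T(u,y,z)\,V^+\dd u .
\end{equation}
After the substitution \eqref{fibre}, $\eta+\Psi+\Phi_{d,g}$ becomes an affine function $F_{d,g}(\xi,\eta)$, with slope $Q(d)$ in $\xi$ and $P(g)$ in $\eta$. The function $\cI$ becomes $F=\sup_{d,g>0}F_{d,g}$.

Let $\mathcal A=\{\xi,\eta\ge0,\ \xi\eta=0\}$. The proof of Lemma \ref{contr} locates the minima of $F$ on the two half-axes that form $\mathcal A$. If $J<\infty$, the minimum on $\{\eta=0\}$ is $J$, and it is attained only at $(\xi_*,0)$ if $\beta>\beta_b$, and only at the origin otherwise. If $K<\infty$, the minimum on $\{\xi=0\}$ is $K$, and it is attained only at a point $(0,\eta_*)$ with $\eta_*>0$ if $\alpha<\alpha_a$, and only at the origin otherwise. The origin lies on both half-axes. So the minimiser of $F$ on $\mathcal A$ is the origin in case (i), $(\xi_*,0)$ in case (ii), and $(0,\eta_*)$ in case (iii). In the final case, the last two points are the minimisers. At each of these points, \eqref{saddle} gives the values of $d$ and $g$ in the statement.

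By Proposition \ref{llt}(i) and \eqref{neg}, for any fixed $d,g>0$,
\begin{equation}\label{dom}
\pi_T\dd u\le\exp\bigl(-TF_{d,g}(\xi^+,\eta^+)+C\sqrt T(1+\xi^+)\bigr)\frac{\mathrm{d}u}u .
\end{equation}
We can choose $d$ with $Q(d)>0$: take $d$ large if $\beta<0$, and $d=\beta$ if $\beta>0$, for then $Q(\beta)=(\beta-b)^2/(8\beta)>0$. We can choose $g$ with $P(g)>0$: take $g$ large if $\alpha>2$, and small if $\alpha<2$. With this choice, \eqref{dom} shows that for large $L$ the region $\xi^++\eta^+>L$ contributes $O(e^{-T(\min(J,K)+1)})$ to \eqref{pT}.

Now remove from $\mathcal A\cap\{\xi+\eta\le L\}$ a small open neighbourhood of the minimisers. What is left is compact. It is covered by finitely many open sets, on each of which some $F_{d,g}$ exceeds $\min(J,K)+c$. By \eqref{dom}, its contribution is exponentially negligible too. On the remaining neighbourhoods, Proposition \ref{llt}(ii) applies, and we are left with
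\begin{equation}\label{loc}
\frac T{8\pi|\beta(2-\alpha)|}\int d_*\,g_*\sqrt V\,\gamma_{d_*,g_*}\,e^{-T(F(\xi,\eta)-\eta)}\dd u .
\end{equation}
There $F$ is smooth, with gradient $(Q(d_*),P(g_*))$.

\subsection{Evaluation of the integral}
From now on, $d$ and $g$ are the values at the minimiser.

\smallskip\noindent$\bullet$ \textbf{Near the origin.} Here $V=2/g$, $dg=|\beta(2-\alpha)|$, and
\[
Q(d)=\frac{(\beta+b)(b-3\beta)}{8\beta}>0,\qquad P(g)=\frac{4(\alpha-2)^2-D_\alpha}{8(\alpha-2)}>0 .
\]
The difference $F-J-Q(d)\xi-P(g)\eta$ is nonnegative and $O(\xi^2+\eta^2)$. Hence $e^{-T(F-J-\eta)}$ is bounded by $(u/x)^{P(g)-1}e^{-Q(d)(u-x)}$, and converges to it for fixed $u$. The integral of this function is $1/\gamma(P(g),Q(d))$. Dominated convergence gives (i).

\smallskip\noindent$\bullet$ \textbf{Near $(\xi_*,0)$.} We have $\mathrm{d}u=T\dd\xi$ and $T\eta^2\to0$, so
\[
e^{-T(F(\xi,\eta)-\eta)}\sim e^{-TF(\xi,0)}(T\xi/x)^{\partial_\eta F(\xi,0)-1}.
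\]
By \eqref{id1}, $\partial_\xi^2F(\xi_*,0)=4/(\beta^2w^3)$ with $w=4/|\beta-b|$. Put $\xi=\xi_*+s/\sqrt T$. The variation of the exponent $\partial_\eta F$ produces a factor $\exp(O(|s|\log T/\sqrt T))$, which is harmless against the Gaussian decay in $s$. By Laplace's method,
\[
\int e^{-T(F-\eta)}\dd u\sim\sqrt{\pi T/2}\ |\beta|\,w^{3/2}\,(T\xi_*/x)^{P(g)-1}e^{-TJ},
\]
and the other factors of \eqref{loc} may be evaluated at the minimiser. As $V=w\beta/(2-\alpha)$, we obtain (ii).

\smallskip\noindent$\bullet$ \textbf{Near $(0,\eta_*)$.} We have $|\mathrm{d}u|=xTe^{-T\eta}\dd\eta$ and $T\xi\to-x$. By \eqref{id2}, $\partial_\eta^2F(0,\eta_*)=4y/((2-\alpha)^2V^3)$, with $y=-\alpha/\beta$ and $V=4/\sqrt{D_\alpha}$. By Laplace's method,
\[
\int e^{-T(F-\eta)}\dd u\sim xe^{xQ(d)}\sqrt{\pi T/(2y)}\ |2-\alpha|\,V^{3/2}e^{-TK},
\]
which gives (iii).

\smallskip
When there are two minimisers, their contributions add up. The functions $F_{d,g}$, the minimisers and the minimal values depend continuously on $(\alpha,\beta)$, so the estimates are locally uniform in cases (i) to (iii). \qed

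\begin{proof}[Proof of Corollary \ref{tail}]
By \eqref{id1}, the infimum of $I$ over the relevant half-plane is $j(\beta)$. It is attained only for $\eta=0$ and $z=|b|/(a-2)$, that is, at the stated point $(\alpha,\beta)$. By Theorem \ref{main}, only a neighbourhood of this point contributes.

If $\beta<b/3$, then $\alpha-2>(a-2)/3>\alpha_a-2$ and case (i) applies. If $\beta>b/3$, equality in \eqref{id1} also forces $\xi=\xi_*>0$, so $J<K$ and case (ii) applies. There, differentiating \eqref{id1} gives $P(g)=\partial_\eta F=1$. In both cases $\partial_\alpha^2J=|b|^3/(4(a-2)\beta^2)$. Integration over the half-plane multiplies $p_T(\alpha,\beta)$ asymptotically by $\sqrt{2\pi/(T\partial^2_\alpha J)}\,/(T|j'(\beta)|)$, which gives the two formulas.
\end{proof}

\section{Proof of Theorem \ref{crit}}
Let $b=0$ and $(a,\alpha)\ne(2,2)$, and take $g,\lambda$ from Lemma \ref{dual}.

\subsection{The upper bound}
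Let $A_T=\{\tau>T,\ \lambda(\wh a_T-\alpha)\le0\}$. By \eqref{normal},
\[
\eta_T+(\alpha-2)\Sigma_T+(\xi_T-\alpha)/S_T=(\alpha-\wh a_T)(\Sigma_T-1/S_T),
\]
so $\lambda$ times the left side is nonnegative on $A_T$. Since $\Pi>0$ on $[0,\infty)$, there is $\kappa\in(0,1)$ such that $8\lambda(\xi-\alpha)\le\kappa(2+g+\xi)^2$ for all $\xi\ge-x/T$, when $T$ is large. With $H=T(2+g+\xi_T)^2/(8S_T)$, we deduce from \eqref{mult} that
\[
\mathbf 1_{A_T}e^{-T\Psi(\cQ_T)}\le(X_T/x)^{(a-2)/4-\lambda}\,e^{\kappa H-g^2T\Sigma_T/8}.
\]
Given $X_T=u$ and an integer $n\ge0$, take $d=8n/(T(2+g+\xi))$. On $\{H\ge n\}$ we have $Td^2S_T/8=n^2/H\le n$. So \eqref{lap} and \eqref{qbound} give
\[
\dE_{2,0}\bigl[e^{-g^2T\Sigma_T/8};\,H\ge n,\,X_T\in\mathrm{d}u\bigr]\le C(1+n)^{1+g/2}e^{-n}\,T^{-1-g/2}u^{g/4}\dd u .
\]
These bounds remain summable in $n$ after multiplication by $e^{\kappa(n+1)}$.

Besides, $\dE[e^{sX_T}]=(1-2sT)^{-a/2}e^{sx/(1-2sT)}$ for $s<1/(2T)$. Taking $s=1/(4T)$ and $s=-e^{\log^2T}$ shows that $X_T$ lies outside $U_T=[e^{-\log^2T},T\log^2T]$ with probability $O(e^{-c\log^2T})$. By \eqref{gir} and \eqref{mult},
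\[
\dP(A_T)\le CT^{-1-g/2}\int_{U_T}u^{(a-2+g)/4-\lambda}\dd u+Ce^{-c\log^2T}\le T^{-k(\alpha)/2+o(1)},
\]
because the exponent of $u$ is at least $-1$.

This bounds $\dP(\wh a_T\le\alpha,\tau>T)$ for $\alpha\le2+|a-2|$, and $\dP(\wh a_T\ge\alpha,\tau>T)$ for $\alpha\ge2+|a-2|$. A closed set that does not contain $a$ is covered by at most two such half-lines with endpoints in the set, and $\wh a_T$ can belong to it only if $\tau>T$. The upper bound follows. As $k(\alpha)>0$ for $\alpha\ne a$, we also get $\wh a_T\to a$ in probability, which is the lower bound at $a$.

\subsection{The lower bound}
Let $\alpha\ne a$, and put
\[
z_0=\frac2{g+\alpha-2}>0,\qquad \zeta=\frac{g-\alpha+2}{g+\alpha-2}\ge0 .
\]
Then $gz_0=1+\zeta$, $(\alpha-2)z_0=1-\zeta$ and $\zeta(a+2+g-4\lambda)=0$. For $u\in[T^{1-\zeta},2T^{1-\zeta}]$, tilt $\dP_{2,0}(\cdot\,|X_T=u)$ by $\exp(-S_T/(8T)-g^2T\Sigma_T/8)$. For fixed $s,g'>0$, uniformly in $u$,
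\[
q_T(u;s/T,g')\sim\Bigl(\frac s{4T\sinh(s/2)}\Bigr)^{1+g'/2}\frac{(xu)^{g'/4}}{\Gamma(1+g'/2)}\,e^{-\frac{su}{4T}\coth(s/2)}=T^{-1-g'(1+\zeta)/4+o(1)} .
\]
Varying $g'$ and using Chernoff's inequality, we find that $T\Sigma_T/\log T\to z_0$ in probability under the tilted law. For $s>1$, the tilted expectation of $e^{-(s^2-1)S_T/(8T)}$ is asymptotically at most $(s\sinh(1/2)/\sinh(s/2))^{1+g/2}$, which tends to zero as $s\to\infty$. Hence $T/S_T$ is tight. Consequently, in tilted probability and uniformly in $u$,
\[
\wh a_T=\frac{2T\Sigma_T+\log(u/x)-\xi_TT/S_T}{T\Sigma_T-T/S_T}\longrightarrow2+\frac{1-\zeta}{z_0}=\alpha .
\]
We remove the tilt, use \eqref{gir} and $e^{S_T/(8T)}\ge1$, and integrate in $u$. Every neighbourhood of $\alpha$ then has probability at least $T^{-r+o(1)}$, where
\begin{align*}
r&=1+\frac{g(1+\zeta)}4-\frac{(a+2)(1-\zeta)}4+\frac{(a-2)^2-g^2}8z_0\\
&=\frac{4\lambda+g+2-a}4+\zeta\,\frac{a+2+g-4\lambda}4=\frac{k(\alpha)}2 .
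\end{align*}
Finally, $k$ is continuous away from $a$ and tends to infinity at $\pm\infty$, so the rate function is good. \qed

\section*{Appendix A: proof of Proposition \ref{llt}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
Write $f=g/2$. The series expansion of $\mathsf I_f$ gives
\begin{equation}\label{fact}
q_T(u;d,g)=\gamma_{d,g}\,r_T\exp\Bigl(-\frac T4\bigl(d(2+\xi)+dg+g\eta\bigr)\Bigr),
\end{equation}
where
\[
r_T=(1-e^{-dT})^{-1-f}\exp\Bigl(-\frac{d(x+u)}{2(e^{dT}-1)}\Bigr)\sum_{n\ge0}\frac{(\rho^2xu)^n}{n!\,(1+f)\cdots(n+f)} .
\]
By analytic continuation, \eqref{lap} holds with the expression \eqref{fact} for all complex $d,g$ with arguments in $(-\pi/4,\pi/4)$.

Let $(d_0,g_0)$ range over a compact subset of $(0,\infty)^2$, and put $d=\sqrt{d_0^2+is}$ and $g=\sqrt{g_0^2+it}$. Fourier inversion in $(y,z)$ and \eqref{gir} give
\begin{equation}\label{inv}
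\pi_T=\Bigl(\frac T{16\pi}\Bigr)^2e^{-T(\Psi+\Phi_{d_0,g_0})}\iint_{\dR^2}\Xi\dd s\dd t,\qquad \Xi=\gamma_{d,g}\,r_T\,e^{-T(\Phi_{d,g}-\Phi_{d_0,g_0})},
\end{equation}
provided that $\Xi$ is integrable. The density so obtained is continuous in $(y,z)$, so it does not depend on $(d_0,g_0)$.

We can write $d=d_0(\cosh\sigma+i\sinh\sigma)$ and $g=g_0(\cosh\sigma'+i\sinh\sigma')$ with $\sigma,\sigma'$ real. Then
\[
\Delta_1=\re d-d_0=d_0(\cosh\sigma-1),\qquad \Delta_2=\re(dg)-d_0g_0=d_0g_0(\cosh(\sigma-\sigma')-1)
\]
are nonnegative, and their sum is bounded away from zero outside any neighbourhood of $(s,t)=0$. Moreover,
\[
4\re(\Phi_{d,g}-\Phi_{d_0,g_0})=(2+\xi)\Delta_1+\Delta_2+\eta(\re g-g_0).
\]

We now bound the factors of $\Xi$, for large $T$. Since $\re d\geq d_0$ and $|d|\le\sqrt2\re d$,
\begin{equation}\label{rT}
|r_T-1|\le\exp\bigl(e^{-cT}(1+|g|+u)\bigr)-1 .
\end{equation}
We have $|\operatorname{Im}f|\le\re f$, and $|\Gamma(p+iv)|\ge\Gamma(p)/\sqrt{\cosh\pi v}$ for $p\ge1/2$ by \cite[(5.6.7)]{NIST}. Hence $|\gamma_{d,g}|\le|d|(C|d|)^{\re f}/\Gamma(1+\re f)$. Also, $e^{-T\eta(\re g-g_0)/4}\le\max(1,u/x)^{\re f/2}$. Combining these bounds with \eqref{neg}, and enlarging $C$ to produce the term $-\re g$, we get
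\[
|\Xi|\le|d|\,\frac{(C|d|\sqrt{1+u})^{\re f}}{\Gamma(1+\re f)}\exp\Bigl(e^{-cT}(1+u)-\re g-\frac{T+u}4\Delta_1-\frac T4\Delta_2\Bigr).
\]
Now apply \eqref{elem}, together with $|d|\le\sqrt2(d_0+\Delta_1)$ and $\sqrt{1+u}\le(T+u)/\sqrt T$. For large $T$,
\begin{equation}\label{Xi}
|\Xi|\le\exp\Bigl(C\sqrt T(2+\xi)-\re g-\frac T8(\Delta_1+\Delta_2)\Bigr).
\end{equation}
As $\re d\ge\sqrt{|s|/2}$ and $\re g\ge\sqrt{|t|/2}$, this is integrable. Thus \eqref{inv} holds, and (i) follows.

For (ii), take $(d_0,g_0)=(d_*,g_*)$. Now $\xi$ is bounded. By \eqref{Xi}, the integral of $\Xi$ outside a small fixed neighbourhood of the origin is $O(e^{-cT})$. Inside it, $r_T\to1$ uniformly by \eqref{rT}, and
\begin{align*}
\Phi_{d,g}-\Phi_{d_*,g_*}&=-\tfrac18\bigl(y(d-d_*)^2-2(d-d_*)(g-g_*)+z(g-g_*)^2\bigr)\\
&=\frac1{32}\Bigl(\frac{ys^2}{d_*^2}-\frac{2st}{d_*g_*}+\frac{zt^2}{g_*^2}\Bigr)+O(|s|^3+|t|^3).
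\end{align*}
The quadratic form is uniformly positive definite. Rescaling $(s,t)$ by $\sqrt T$, we get by dominated convergence
\[
\iint\Xi\dd s\dd t\sim\frac{32\pi\,d_*\,g_*}{T\sqrt V}\,\gamma_{d_*,g_*},
\]
uniformly on the compact set. With \eqref{inv}, this is (ii). \qed

\section*{Appendix B: proof of Lemma \ref{good}}
The variable $\sup_{s>0}|W(s)|/\phi(s)$ is finite by the law of the iterated logarithm, so it has a Gaussian tail by Fernique's theorem. By scaling, $2|W(Ts)|\le RT\phi(s)$ for all $s$, outside an event of probability at most $Ce^{-cR^2T}$. The same holds for $W'$. Since $\phi$ is increasing, \eqref{ito} gives \eqref{G1} and \eqref{G3} with the required probability when $R$ is large.

For the two other inequalities, let $\delta=T^{-1/5}$. We first take $d$ and $g$ in the grid $T^{-1}\{0,1,2,\dots\}$, with $d\le\log T$.

Put $\sigma=\int_0^Te^{-dt}\dd t\ge1/T$. For $s<1/(2\sigma)$, we have
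\[
\dE_{a,-d}[e^{sX_T}]=(1-2s\sigma)^{-a/2}\exp\Bigl(\frac{sxe^{-dT}}{1-2s\sigma}\Bigr).
\]
For $s=d/2-\delta$, we have $1-2s\sigma=e^{-dT}+2\delta\sigma$. So \eqref{gir2} gives
\[
\dE\bigl[e^{T\Psi^0_d(\xi_T,S_T)-\delta T\xi_T}\bigr]=\dE_{a,-d}\bigl[e^{s(X_T-x)}\bigr]\le e^{\delta x}(2\delta\sigma)^{-a/2}.
\]
By Markov's inequality, $\Psi^0_d(\xi_T,S_T)\le M+\delta\xi_T$ on the whole grid, outside an event of probability at most $T^Ce^{-MT}$. Rounding $d$ down to the grid lowers $\Psi_d^0$ by at most $(a+\xi_T)/(4T)$. This proves \eqref{G2}.

Next, let $Y=\eta_T^++\Psi(\cQ_T)+\Phi_{d,g}(\xi_T,\wt\eta_T,S_T,\Sigma_T)-\delta(2+\xi_T+\eta_T^+)$. Since $\wt\eta-\eta=\frac32\eta^-$, we deduce from \eqref{gir}, \eqref{lap}, \eqref{qbound} and \eqref{neg} that
\[
\dE\bigl[e^{TY+g};\tau>T\bigr]\le\int_0^\infty(1+d)\frac{v^{g/2}}{\Gamma(1+g/2)}\max(1,x/u)^{1-\delta}e^{-\delta(T+u)}\dd u,
\]
where $v=e^2(1+d)\,x\max(1,u/x)^{3/4}$. As $(1+u)^{3/4}\le T^{-1/4}(T+u)$ and $d\le\log T$, we have $(1+d)e^v\le e^{\delta(T+u)/2}$ for large $T$. By \eqref{elem}, the integral is at most $(x+2)/\delta$, whatever $g$ is. Hence
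\[
\dP\bigl(Y+g/(2T)>M,\ \tau>T\bigr)\le(x+2)\,\delta^{-1}e^{-MT-g/2},
\]
and the sum of these bounds over the grid is at most $T^Ce^{-MT}$.

Rounding a general $(d,g)$ down to a grid point $(d',g')$ lowers $\Phi_{d,g}$ by at most $(2+\xi_T+\wt\eta_T+d+g')/(4T)$. The term in $g'$ is absorbed by the margin $g'/(2T)$. By \eqref{neg}, the other terms, together with the cost of replacing $\eta_T$ by $\eta_T^+$ in $\Psi$, are at most $\delta(2+\xi_T+\eta_T^+)$ for large $T$. This proves \eqref{G4}. \qed

\begin{thebibliography}{99}
\bibitem{BK} M. Ben Alaya and A. Kebaier, Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions, \emph{Stoch. Anal. Appl.} 31 (2013), 552--573.
\bibitem{BR1} B. Bercu and A. Richou, Large deviations for the Ornstein-Uhlenbeck process with shift, \emph{Adv. Appl. Probab.} 47 (2015), 880--901.
\bibitem{BR2} B. Bercu and A. Richou, Large deviations and concentration inequalities for the Ornstein-Uhlenbeck process without tears, arXiv:1602.02092.
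\bibitem{Da} H. E. Daniels, Saddlepoint approximations for estimating equations, \emph{Biometrika} 70 (1983), 89--96.
\bibitem{DeZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{DZa} N. Demni and M. Zani, Large deviations for statistics of the Jacobi process, \emph{Stochastic Process. Appl.} 119 (2009), 518--533.
\bibitem{dR1} M. du Roy de Chaumaray, Large deviations for the squared radial Ornstein-Uhlenbeck process, \emph{Teor. Veroyatnost. i Primenen.} 61 (2016), 509--546; arXiv:1407.4949.
\bibitem{dR2} M. du Roy de Chaumaray, Sharp large deviations for the drift parameter of the explosive Cox-Ingersoll-Ross process, arXiv:1806.08160.
\bibitem{GJ} F. Gao and H. Jiang, Moderate deviations for squared radial Ornstein-Uhlenbeck process, \emph{Statist. Probab. Lett.} 79 (2009), 1378--1386.
\bibitem{NIST} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
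\bibitem{Ov} L. Overbeck, Estimation for continuous branching processes, \emph{Scand. J. Statist.} 25 (1998), 111--126.
\bibitem{PY} J. Pitman and M. Yor, A decomposition of Bessel bridges, \emph{Z. Wahrsch. Verw. Gebiete} 59 (1982), 425--457.
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{Za} M. Zani, Large deviations for squared radial Ornstein-Uhlenbeck processes, \emph{Stochastic Process. Appl.} 102 (2002), 25--42.
\end{thebibliography}
\end{document}
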